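\documentclass[a4paper,11pt,oneside]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The sample cost of a single hash bucket}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple and fast substitute for the nearest-neighbor classifier hashes the
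sample once and labels a query by the majority in its bucket. We determine how
many examples this rule needs in high dimension under the best possible
data-independent hash. Suppose the data lie in $N$ Euclidean unit balls and the
classes are more than $c>\sqrt2$ apart, so that nearest neighbors needs $O(N)$
examples. The bucket vote then has a sharp threshold at $N^{c^2/(c^2-2)}$
examples. Above it, an explicit hash with query time $O(d\log N)$ has arbitrarily
small risk. Below it, every hash has worst-case risk close to $1/2$. For clusters
of unit diameter in $\ell_p$, $1\le p\le2$, the threshold is $N^{c^p/(c^p-1)}$.
For $\alpha$-H\"older problems on sets of box dimension $k$, the best excess risk
of a bucket vote has exact order $((\log n)^{k/2}/n)^{\alpha/(2\alpha+k)}$. Our
main tool is a sharp, distribution-free bound on the distance between two random
points of a heavy bucket.
\end{abstract}

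\section{Introduction}

Nearest-neighbor (NN) rules adapt to the geometry of the data, but they must
search the sample at every query. Locality-sensitive hashing (LSH) shortens the
search, and in its standard form still consults polynomially many tables
\citep{IM98}. \citet{EKN20} pointed out that a classifier can dispense with the
search altogether. They keep a single table, store the majority label of each
bucket, and answer a query in $\R^d$ in time $O(d\log n)$. Their risk bound decays
at roughly the square root of the minimax rate, a loss they regard as the price
of the speedup.

What is the true price of reading one bucket, if the hash is chosen as well as
possible? The usual LSH parameters do not answer this. Collision probabilities
control the \emph{expected} mass of the query's bucket, and that expectation can
come almost entirely from rare hash functions. With many tables one can wait for
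such a function. With one table only the \emph{typical} bucket matters.

\paragraph{Our contribution.}
We find the price in two standard settings. For separated classes it is
polynomial, and we give the exact exponent in every $\ell_p$, $1\le p\le2$. The
exponent is attained with query time $O(d\log n)$. For Euclidean unit balls, the
sample size is squared precisely when the separation is $2$. For H\"older
problems on sets of box dimension $k$ the price is only a factor $(\log n)^{k/2}$
in the sample size, and this too is exact. None of our risk bounds depends on the
ambient dimension.

\paragraph{Related work.}
The optimal data-independent LSH exponent in $\ell_p$ is $\rho=c^{-p}$
\citep{IM98,AI08,OWZ14}. The closest forerunner of our upper bound is due to
\citet{Pan06}. He stores each of $N$ given points in the buckets of many random
perturbations of it, and obtains fast queries from tables of size
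$N^{1/(1-\rho')}$, where $\rho'\approx2.06/c$ is an entropy ratio. The space
exponent was lowered to $1+O(c^{-2})$ by \citet{Kap15}, and the optimal
hashing-based trade-off was found by \citet{ALRW17}. These structures write each
data point into many cells of their choice. A bucket vote writes each example
into one cell, and the distribution within a cluster is arbitrary. Consistent
hashing \citep{CFJ22} bounds the number of buckets that meet a small set, but for
a constant gap the bound is exponential in the dimension, and it does not give
the sharp exponent.

Our lower bound for separated classes uses the random instance and the
hypercontractive method of the one-probe lower bounds of \citet{PTW10} and
\citet{ALRW17}. Written in terms of the correlation of that instance, its exponent
is the one in the latter paper. The extension to hashes with short descriptions is
in the spirit of \citet{AR16}. The main new point is that a plain vote attains
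this exponent on every distribution.

On the statistical side, data-independent random tessellations attain minimax
rates in terms of the dimension of a linear space containing the data
\citep{OT24}. Fast rules that adapt to the doubling dimension build their
structure from the sample \citep{Kpo09,KD12,GKK14}. The weaker box-dimension
assumption appears in the analysis of neighbor and kernel methods
\citep{KP95,HS21}. We know of no earlier matching bounds for data-independent
partitions under it.

Several of our tools are borrowed. The main component of our hash is the ball
carving of \citet{AI08} with a random radius. This is the quantizer of
\citet{LL24}, whose error is exactly Gaussian. \citet{KR21} likewise study
estimation from quantized data by treating the error as Gaussian noise.
Lemma~\ref{lem:center} uses a pathwise form of the identity between information
and filtering error \citep{Dun70}, with the time averaging of progressive mixtures
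\citep{YB99}. Lemma~\ref{lem:angle} is a correlation-rounding argument in the
style of \citet{Mon08} and \citet{RT12}, and its conclusion resembles Talagrand's
positivity principle for spin glasses.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} states the
results, and Section~\ref{sec:learner} describes the learner. The remaining
sections prove the theorems. Two computations about the hash families are left to
the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning model.}
A sample consists of $n$ independent draws from a distribution $\cD$ on
$\R^d\times\{0,1\}$. The marginal $\mu$ on $\R^d$ always has bounded support. We
write $\eta(x)=\P(Y=1\mid X=x)$, $R(f)=\P(f(X)\ne Y)$, and $R^*$ for the Bayes
risk. Norms are Euclidean unless marked, and $\phi$ is the standard Gaussian
density. Running times are expected times, with unit-cost real arithmetic and
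elementary functions.

\paragraph{Bucket votes.}
A \emph{hash function} is a measurable map $g$ on $\R^d$ with countably many
values. Its fibers are the \emph{buckets}, and $g[x]$ is the bucket of $x$. An
\emph{oblivious hash} is a random hash function, independent of the data, whose
law may depend on numerical parameters but not otherwise on $\cD$. The
\emph{bucket vote} $f_g$ predicts $1$ at $x$ if more than half of the sample
points in $g[x]$ have label $1$, and predicts $0$ otherwise.

Given $g$, a \emph{bucket pair} $(X,X')$ is formed by drawing $X\sim\mu$ and then
$X'$ from $\mu$ conditioned on $g[X]$. Its law
$\sum_A\mu|_A\otimes\mu|_A/\mu(A)$ is symmetric. On buckets of mass at least $1/M$
this law is at most $M\,\mu\otimes\mu$. So for any set $E$ of pairs determined by
the randomness of the hash,
\begin{equation}\label{eq:heavy}
\P\big(\mu(g[X])\ge1/M,\ (X,X')\in E\big)\le M\sup_{x,x'}\P\big((x,x')\in E\big).
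\end{equation}

\paragraph{Distribution classes.}
Call $\cD$ \emph{$c$-separated} if $Y$ is a function of $X$ and support points
with different labels are more than $c$ apart. We consider three classes.
\begin{itemize}
\item $\cB(N,c)$, for $c>\sqrt2$: the $c$-separated distributions in $\ell_2$
whose support is covered by $N$ balls of radius $1$. Here we put
$\kappa=c^2/(c^2-2)$.
\item $\cC_p(N,c)$, for $1\le p\le2$ and $c>1$: the $c$-separated distributions in
$\ell_p$ whose support is covered by $N$ sets of $\ell_p$-diameter at most $1$.
Here we put $\kappa=c^p/(c^p-1)$.
\item $\cH(k,\alpha,L)$, for an integer $k\ge1$, $0<\alpha\le1$ and $L\ge1$: for
each $0<r\le1$ the support is covered by at most $Lr^{-k}$ balls of radius $r$,
and $|\eta(x)-\eta(x')|\le L\nrm{x-x'}^\alpha$ on it.
\end{itemize}
In the first two classes, at most $\kappa N$ support points can be pairwise more
than $c$ apart. (For $j$ points in a unit ball, the squared distances over ordered
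pairs sum to at most $2j^2$.) By exchangeability, $1$-NN therefore has expected
risk at most $\kappa N/(n+1)$.

\paragraph{Hypercontractivity.}
Let $\gamma$ be the uniform measure on $\{\pm1\}^d$ or the standard Gaussian
measure on $\R^d$, and let $0\le\sigma\le1$. On the cube, a \emph{$\sigma$-copy}
of $u$ keeps each coordinate independently with probability $\sigma$ and otherwise
resamples it. In Gaussian space it is $\sigma u+\sqrt{1-\sigma^2}\,\zeta$ with
$\zeta\sim\gamma$. Let $T_\sigma f(u)$ be the mean of $f$ at a $\sigma$-copy of
$u$. The inequalities of Bonami and Nelson \citep[see][]{OD14} state that
\begin{equation}\label{eq:hyper}
\nrm{T_\sigma f}_{L^{1+t}(\gamma)}\le\nrm{f}_{L^{1+\sigma^2t}(\gamma)},\qquad t\ge0.
\end{equation}

\section{Main Results}\label{sec:main}

Where nearest neighbors needs on the order of $\kappa N$ examples, the best bucket
vote needs $N^{\kappa+o(1)}$.

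\begin{theorem}\label{thm:sample}
Let $\mathcal P$ be $\cB(N,c)$ or $\cC_p(N,c)$, with the corresponding $\kappa$,
and let $0<\eps<1/2$. There is $C=C(c,p,\eps)$ such that the following hold for
$N\ge C$.
\begin{itemize}
\item[(a)] For every $d$ there is an oblivious hash $g$, evaluated in time
$Cd\log N$, such that $\E R(f_g)\le\eps$ for all $\cD\in\mathcal P$ and all
$n\ge N^{\kappa+\eps}$.
\item[(b)] If $d\ge C\log N$ and $n\le N^{\kappa-\eps}$, then for every oblivious
hash $g$ some $\cD\in\mathcal P$ has $\E R(f_g)\ge1/2-\eps$. This remains true if
$g$ is selected, with full knowledge of $\cD$ and of the sample, from an
obliviously drawn list of at most $\exp(\eps^2N/64)$ hash functions.
\end{itemize}
\end{theorem}

Part (b) places no limit on running time. It also shows that a learned hash needs
$\Omega(N)$ bits of description before it can improve the exponent. On sets of
fixed dimension the picture is different, and the loss is only logarithmic (see
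Table~\ref{tab:rates}).

\begin{theorem}\label{thm:rate}
Fix $k,\alpha,L$, put $\lambda_0=\alpha/(2\alpha+k)$, and let $\mathcal E_n(g)$ be
the supremum of $\E R(f_g)-R^*$ over $\cH(k,\alpha,L)$. The following hold for
large $n$, with constants independent of $d$.
\begin{itemize}
\item[(a)] The hash of \citet{EKN20}, with a different width and number of
functions, has query time $O(d\log n)$ and
$\mathcal E_n(g)=O\big(((\log n)^k/n)^{\lambda_0}\big)$.
\item[(b)] For each fixed $\eps>0$, some oblivious hash has query time
$O(d\log n+n^\eps)$ and
$\mathcal E_n(g)=O\big(((\log n)^{k/2}/n)^{\lambda_0}\big)$.
\item[(c)] If $d\ge C\log n$ for a suitable constant $C$, every oblivious hash has
$\mathcal E_n(g)=\Omega\big(((\log n)^{k/2}/n)^{\lambda_0}\big)$.
\end{itemize}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\textbf{Rule} & \textbf{Excess risk} & \textbf{Query time}\\\hline
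vote within a fixed radius & $O(n^{-\lambda_0})$ & $O(dn)$\\
\citet{EKN20}, on $[0,1]^d$ & $O(n^{-\alpha/(2d+6)})$ & $O(d\log n)$\\
Theorem~\ref{thm:rate}(a) & $O(((\log n)^{k}/n)^{\lambda_0})$ & $O(d\log n)$\\
Theorem~\ref{thm:rate}(b) & $O(((\log n)^{k/2}/n)^{\lambda_0})$ & $O(d\log n+n^\eps)$\\
any oblivious bucket vote & $\Omega(((\log n)^{k/2}/n)^{\lambda_0})$ & unrestricted
\end{tabular}
\caption{Rates for H\"older problems. The first row is the minimax rate. The last
row assumes $d\ge C\log n$.}
\label{tab:rates}
\end{table}

Theorem~\ref{thm:sample}(a) comes from a statement that involves neither labels
nor cluster assumptions. Heavy buckets are narrow, and points near a small set
fall in heavy buckets.

\begin{theorem}\label{thm:bucket}
Let $\eps>0$, $M\ge M_0(\eps)$ and $D>0$. There is an oblivious hash $g$ on
$\R^d$, evaluated in time $O_\eps(d\log M)$, such that for every $\mu$ a bucket
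pair satisfies:
\begin{itemize}
\item[(a)] $\P\big(\mu(g[X])\ge1/M,\ \nrm{X-X'}>D\big)\le\eps$;
\item[(b)] for every set $U\subset\R^d$ of $N$ points and every $r\le D$,
\[
\P\big(\dist(X,U)\le r,\ \mu(g[X])<N^{-1}M^{-2r^2/D^2-\eps}\big)\le\eps.
\]
\end{itemize}
\end{theorem}

\paragraph{Remark.}
Take $U$ to be an independent sample from $\mu$. Then the theorem says that, for
every distribution, a query that has a neighbor within $r$ among $N$ examples
typically has a nonempty bucket among $N^{c^2/(c^2-2)+o(1)}$ examples, and most of
that bucket lies within $cr$. By Theorem~\ref{thm:sample}(b), the coefficient $2$
in $2r^2/D^2$ cannot be lowered for any fixed ratio $0<r/D<1/\sqrt2$, although the
optimal LSH exponent is $r^2/D^2$.

\paragraph{Remark.}
Collision probabilities alone do not even imply consistency. \citet{EKN20} state
that their result holds for any family whose near and far collision probabilities
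satisfy $p_1^2>p_2$ at suitable radii. Their proof treats the collisions of
different sample points with the query as independent, although all points are
hashed by the same function. For a counterexample, take their family, for which
$p_1^2>0.135$ and $p_2<0.132$, and with probability $0.01$ replace the drawn
function by a grid of mesh $n^{-2}$. The condition $p_1^2>p_2$ survives. But with
probability tending to $1$, one of the $\Theta(\log n)$ concatenated functions is
the grid, and under a uniform marginal the query's bucket is then empty with
probability at least $1-1/n$. Our proofs do not rely on their analysis.

\paragraph{Open problem.}
Can the rate of Theorem~\ref{thm:rate}(b) be attained with query time
$O(d\log n)$? Our lower bounds concern a single table. How does the exponent
$\kappa$ fall when the votes of $N^\tau$ tables are combined?

\section{Single-bucket Learner}\label{sec:learner}

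Algorithm~\ref{alg:learn} projects the data to $O(\log M)$ dimensions, carves
blocks of coordinates by balls, and finishes with a random but bounded number of
slab cuts. Its two components are defined in Section~\ref{sec:families}. The
accuracy parameter $\delta\le1/10$ is a small absolute multiple of $\eps$. A query
is answered by hashing it and reading the stored label.

\begin{algorithm}[ht]
\caption{Single-bucket learner}\label{alg:learn}
\begin{algorithmic}[1]
\Require a sample, and parameters $M$, $D$, $\delta$
\State set $K=\log M$, $\ell=\lceil\delta^3K\rceil$, $b=\lceil64\delta^{-5}\rceil$, $m=b\ell$
\State set $s=4(1+\delta)^3K/D^2$, $w=\sqrt{2(1+\delta)K}$, $J=\lceil36\delta^{-6}\rceil$
\State draw an $m\times d$ matrix $G$ with independent $N(0,s/m)$ entries
\State draw a ball hash $Q$ on $\R^m$ with $\ell$ blocks of size $b$
\State draw $\tau$ uniformly from $\{0,\dots,J-1\}$
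\State draw slab hashes $h_1,\dots,h_\tau$ of width $w$ on $\R^m$
\State set $g(x)=(Q(Gx),h_1(Gx),\dots,h_\tau(Gx))$
\State \Return $g$ and the majority label of each nonempty bucket
\end{algorithmic}
\end{algorithm}

Since $b$ and $J$ depend only on $\delta$, evaluating $g$ takes time
$O_\delta(d\log M)$. The constant is large and we have not tried to reduce it. The
bound $\P(|\chi^2_m/m-1|>t)\le2e^{-mt^2/8}$, with $t=\delta/2$, gives for each
fixed $v$
\begin{equation}\label{eq:jl}
\P\Big(\tfrac{s}{1+\delta}\nrm v^2\le\nrm{Gv}^2\le(1+\delta)s\nrm v^2\Big)\ge1-2M^{-2}.
\end{equation}
The proof of Theorem~\ref{thm:bucket} uses $G$ and the value of $b$ only through
\eqref{eq:jl}.

\subsection{Hash families}\label{sec:families}

We count buckets by means of \emph{weights}. A weight $\pi$ assigns a positive
number to each hash value, and may depend on the hash function. We write $|\pi|$
for its total. If $|\pi|$ is small and $\pi(g(X))$ is usually large, then $X$
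usually lies in one of few buckets.

A \emph{slab hash} of width $w$ is $h(x)=\lfloor\ip{a,x}/w+\beta\rfloor$, where
$a$ is standard Gaussian and $\beta$ is uniform on $[0,1]$. This is the family of
\citet{DIIM04} used by \citet{EKN20}.

\begin{lemma}\label{lem:slab}
Points at distance at least $w$ collide under $h$ with probability at most $1/2$.
For every $u$ and $r>0$ there is a weight $\pi_u\le1$ such that
$\E|\pi_u|=1+2r/w$, and $\E[1/\pi_u(h(x))]\le1+4r/w$ whenever $\nrm{x-u}\le r$.
\end{lemma}

For the second family, fix a lattice $\Lambda\subset\R^b$ of minimum distance
greater than $2$. Let $\omega\in(0,1)$ be the fraction of space covered by the
unit balls around its points. Draw $R>0$ so that $R^2/2$ has the Gamma
distribution with shape $b/2+1$, and draw independent uniform shifts
$v_1,v_2,\ldots\in\R^b/\Lambda$. Define $q(z)=(j,y)$, where $j$ is the first index
for which some $y\in R(\Lambda+v_j)$ has $\nrm{y-z}\le R$. The shifts are
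generated and stored when first needed.

A \emph{ball hash} $Q$ on $\R^{b\ell}$ applies independent copies of $q$ to $\ell$
blocks of $b$ coordinates. Let $W(z)\in\R^{b\ell}$ be the concatenation of the
points $y$. The map $W$ is constant on each bucket of $Q$.

\begin{lemma}\label{lem:ball}
For a suitable $\Lambda$, the hash $Q$ is evaluated in time $\ell\,2^{O(b)}$.
Moreover, for all $z,z',u$:
\begin{itemize}
\item[(i)] $W(z)\sim N(z,I)$, and $\P(Q(z)=Q(z'))\le e^{-\nrm{z-z'}^2/8}$;
\item[(ii)] for each $\lambda>1$ there is a weight $\pi_u$, not depending on $z$,
such that for $0<t\le1$
\[
\E|\pi_u|\le\Big(\frac{2\lambda}{\lambda-1}\Big)^{\ell},\qquad
\E\,\pi_u(Q(z))^{-t}\le4^\ell\exp\Big(t\lambda(1+t\lambda)\frac{\nrm{z-u}^2}2\Big).
\]
\end{itemize}
\end{lemma}

\section{Proof of Theorem \ref{thm:bucket}(a)}

Combining \eqref{eq:heavy} with the collision bound of Lemma~\ref{lem:ball} shows
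that projected points in a heavy bucket typically have squared distance at most
about $8K$. The sharp exponent requires $4K$. We obtain it in two steps. A heavy
bucket lies mostly in a ball of squared radius about $2K$. After a few slab cuts,
two points of a bucket rarely form a noticeably obtuse angle at the center of that
ball.

\begin{lemma}\label{lem:center}
Let $\nu$ be a probability measure on $\R^m$ with bounded support. Let $Z\sim\nu$,
a ball hash $Q$, and a standard Brownian bridge $B^\circ$ in $\R^m$ be
independent. One can assign to each bucket $A$ a point $z_A$, depending only on
$\nu,Q,B^\circ$ and $A$, so that
\[
\P\big(\nu(Q[Z])\ge e^{-K},\ \nrm{Z-z_{Q[Z]}}^2>2(1+\delta)K\big)\le2e^{-\delta^2K/16}.
\]
\end{lemma}

\begin{lemma}\label{lem:angle}
Let $\nu$ be a probability measure on a ball of radius $w$. Let
$h=(h_1,\dots,h_\tau)$ consist of independent slab hashes of width $w$, with
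$\tau$ uniform on $\{0,\dots,J-1\}$. Then a bucket pair for $\nu$ and $h$
satisfies
\[
\P\big(\nrm{Z-Z'}^2>2(1+\delta)w^2\big)\le\frac6{\delta^2\sqrt J}.
\]
\end{lemma}

We first deduce the theorem. Condition on $G$, let $\nu$ be the law of $GX$, and
put $Z=GX$ and $Z'=GX'$. Then $(Z,Z')$ is a bucket pair for $\nu$ and $(Q,h)$. For
a bucket $A$ of $Q$, let $A^\circ$ be the part of $A$ within distance $w$ of
$z_A$. The event $H=\{\mu(g[X])\ge1/M\}$ implies $\nu(Q[Z])\ge e^{-K}$. By
Lemma~\ref{lem:center} and symmetry, the probability that $H$ holds and one of
$Z,Z'$ lies outside $Q[Z]^\circ$ is at most $4M^{-\delta^2/16}$.

Condition also on $Q$ and $B^\circ$, and let $E$ be the set of pairs at squared
distance greater than $2(1+\delta)w^2$. Summing over the buckets $A'$ of $h$, the
probability that $(Z,Z')\in E\cap(A^\circ)^2$ is
\[
\E\sum_{A'}\frac{\nu^{\otimes2}(E\cap(A^\circ\cap A')^2)}{\nu(A\cap A')}
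\le\E\sum_{A'}\frac{\nu^{\otimes2}(E\cap(A^\circ\cap A')^2)}{\nu(A^\circ\cap A')}
\le\delta\,\nu(A^\circ).
\]
The last step is Lemma~\ref{lem:angle} for $\nu$ conditioned on $A^\circ$. These
bounds sum to at most $\delta$ over $A$.

Finally, $2(1+\delta)w^2=sD^2/(1+\delta)$. By \eqref{eq:heavy} and \eqref{eq:jl},
the probability that $H$ holds, $(Z,Z')\notin E$ and $\nrm{X-X'}>D$ is at most
$2/M$. The total, $4M^{-\delta^2/16}+\delta+2/M$, is at most $\eps$ for
$\delta\le\eps/2$ and large $M$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Put $W_t=tW(Z)+B^\circ_t$ for $0\le t\le1$. By Lemma~\ref{lem:ball}(i),
conditionally on $Z$ the process $B_t=W_t-tZ$ is a standard Brownian motion. Let
$\bar z_t$ be the mean of the probability measure proportional to
\[
\exp\big(\ip{z,W_t}-t\nrm z^2/2\big)\,\nu(dz).
\]
The path $(W_t)$ depends on $Z$ only through its bucket, so we may define
$z_{Q[Z]}=\int_0^1\bar z_t\,dt$. By Jensen's inequality,
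\[
\nrm{Z-z_{Q[Z]}}^2\le V:=\int_0^1\nrm{\bar z_t-Z}^2\,dt.
\]
To bound $V$, consider
\[
L_t=\int\exp\big(\ip{z-Z,B_t}-t\nrm{z-Z}^2/2\big)\,\nu(dz).
\]
Its integrand differs from the one defining $\bar z_t$ by a factor that does not
depend on $z$. Hence, conditionally on $Z$, It\^o's formula gives
$dL_t=L_t\ip{\bar z_t-Z,dB_t}$, and so
\[
\log L_1=S-V/2,\qquad S=\int_0^1\ip{\bar z_t-Z,dB_t}.
\]
Let $\theta=\delta/4$. Since $\E e^{\theta S-\theta^2V/2}\le1$, we have
\begin{equation}\label{eq:mart}
S\le\theta V/2+\theta K\quad\text{except with probability }e^{-\theta^2K}.
\end{equation}

Now condition on $Q$ instead of $Z$. If $W$ equals $y_A$ on the bucket $A$ and
$Z\in A$, then
\[
\frac1{L_1}=\frac{\phi(y_A-Z)}{\int\phi(y_A-z)\,\nu(dz)}.
\]
As a function of $Z$, this has $\nu$-integral at most $1$ over $A$. At most $e^K$
buckets have mass at least $e^{-K}$, so
$\E\big[L_1^{-1}\ind\{\nu(Q[Z])\ge e^{-K}\}\big]\le e^K$. By Markov's inequality,
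except with probability $e^{-\theta K}$, the event $\nu(Q[Z])\ge e^{-K}$ implies
$V/2-S\le(1+\theta)K$. Together with \eqref{eq:mart} this yields
\[
V\le2K\,\frac{1+2\theta}{1-\theta}\le2(1+\delta)K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
The law of the slab partition is translation invariant. So we may assume that
$w=1$ and that the ball is centered at the origin. Let $\cF_j$ be generated by
$h_1,\dots,h_j$ and their values at $Z$. Let $\bar z_j$ and $\Sigma_j$ be the mean
and covariance of $Z$ given $\cF_j$.

If $h_{j+1}$ has parameters $(a,\beta)$, put
\[
T=a\big(h_{j+1}(Z)+\tfrac12-\beta\big)=a\big(\ip{a,Z}+\zeta\big).
\]
Here $\zeta$ is uniform on $[-\frac12,\frac12]$ and independent of $(a,Z,\cF_j)$.
Given $Z$ and $\cF_j$, the vector $T$ has mean $Z$ and second-moment matrix
$(\nrm Z^2+\frac1{12})I+2ZZ^\top\preceq4I$. The estimate
$\bar z_j+\frac14\Sigma_jT$ is $\cF_{j+1}$-measurable, so its mean squared error
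is at least that of $\bar z_{j+1}$. Thus
\[
\E\tr\Sigma_{j+1}\le\E\nrm{Z-\bar z_j-\tfrac14\Sigma_jT}^2
\le\E\big[\tr\Sigma_j-\tfrac12\tr\Sigma_j^2+\tfrac14\tr\Sigma_j^2\big].
\]
Summing over $j<J$ and using $\tr\Sigma_0\le1$ gives $\E\tr\Sigma_\tau^2\le4/J$.

Given $\tau=j$ and $\cF_j$, the points $Z,Z'$ are independent and identically
distributed. So $\ip{Z,Z'}$ has conditional mean $\nrm{\bar z_j}^2\ge0$ and
conditional variance
\[
\tr\Sigma_j^2+2\bar z_j^\top\Sigma_j\bar z_j\le3(\tr\Sigma_j^2)^{1/2}.
\]
The inequalities of Chebyshev and Jensen give
$\P(\ip{Z,Z'}<-\delta)\le6/(\delta^2\sqrt J)$. It remains to note that
$\nrm{Z-Z'}^2\le2-2\ip{Z,Z'}$.
\end{proof}

\section{Proof of Theorem \ref{thm:bucket}(b)}

Condition on $G$ and $\tau$. For $u\in U$, multiply the weight of
Lemma~\ref{lem:ball}, with $\lambda=1+\delta$, by the $\tau$ weights of
Lemma~\ref{lem:slab} with radius $4w$, all taken at the point $Gu$. Let $\pi$ be
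the sum of these products over $U$. For large $M$,
\begin{equation}\label{eq:total}
\E|\pi|\le N(4/\delta)^\ell\,9^J\le NM^\delta.
\end{equation}

Call $x$ \emph{covered} if $\nrm{Gx-Gu}^2\le(1+\delta)sr^2$ for some $u\in U$.
This bound equals $4(1+\delta)^4Kr^2/D^2$, which is at most $(4w)^2$. For covered
$x$, the two lemmas with $t=\delta$ give
\begin{equation}\label{eq:point}
\E\,\pi(g(x))^{-\delta}
\le4^\ell17^J\exp\Big(\delta(1+2\delta)(1+\delta)^5\,\frac{2r^2}{D^2}K\Big)
\le M^{\delta(2r^2/D^2+C_0\delta)}
\end{equation}
for large $M$, where $C_0$ is an absolute constant. We used that the slab weights
are at most $1$.

Apply Markov's inequality to \eqref{eq:total} and \eqref{eq:point}. Except with
probability $M^{-\delta}+M^{-\delta^2}$, if $X$ is covered then
\[
|\pi|\le NM^{2\delta},\qquad\pi(g(X))\ge M^{-2r^2/D^2-(C_0+1)\delta}.
\]
For any $g$, the buckets with $\mu(A)<M^{-\delta}\pi(A)/|\pi|$ have total mass at
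most $M^{-\delta}$. Outside them we obtain
\[
\mu(g[X])\ge N^{-1}M^{-2r^2/D^2-(C_0+4)\delta}.
\]
By \eqref{eq:jl}, the probability that $\dist(X,U)\le r$ and $X$ is not covered is
at most $2M^{-2}$. Take $\delta\le\eps/(C_0+4)$ and $M$ large. \qed

\section{Proof of Theorem \ref{thm:sample}(a)}

Put $M=N^{\kappa+\eps/2}$, and fix $\eps'\le\eps/11$ so small that
$N\le M^{1/\kappa-2\eps'}$. We shall construct an oblivious hash with
\begin{equation}\label{eq:goal}
\P\big(\mu(g[X])<1/M\big)\le2\eps',\qquad
\P\big(\mu(g[X])\ge1/M,\ \nrm{X-X'}_p>c\big)\le2\eps',
\end{equation}
where $p=2$ for the class $\cB(N,c)$.

This suffices. The query's bucket is empty with probability at most
$2\eps'+e^{-n/M}$. If it is nonempty and the vote is wrong, then at least half of
its sample points are farther than $c$ from $X$. Given $g$, $X$ and their number,
these points are independent copies of $X'$. By Markov's inequality this event has
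probability at most $2\P(\nrm{X-X'}_p>c)\le8\eps'$. So
$\E R(f_g)\le10\eps'+e^{-n/M}\le\eps$ for large $N$.

In both cases we apply Theorem~\ref{thm:bucket} with accuracy $\eps'$ and with
$r,D$ satisfying
\begin{equation}\label{eq:ratio}
2r^2/D^2\le1-1/\kappa+\eps'.
\end{equation}
This makes the threshold in Theorem~\ref{thm:bucket}(b) at least $1/M$.

\paragraph{Case I: the class $\cB(N,c)$.}
Take $r=1$ and $D=c$, and let $U$ be the set of centers. Then
$2r^2/D^2=1-1/\kappa$, and \eqref{eq:goal} follows.

\paragraph{Case II: the class $\cC_p(N,c)$.}
We pass to Euclidean space by random Fourier features \citep{RR07}. Let
$a\in\R^d$ have independent symmetric $p$-stable coordinates, scaled so that
$\E e^{\mathrm i\ip{a,v}}=e^{-t\nrm v_p^p}$. Put $\psi_x(a)=e^{\mathrm i\ip{a,x}}$.
In $L^2$ of the law of $a$,
\[
\nrm{\psi_x-\psi_{x'}}^2=2\big(1-e^{-t\nrm{x-x'}_p^p}\big).
\]
Set $r^2=1-e^{-t}+2\theta$ and $D^2=2(1-e^{-tc^p})-\theta$. As $\theta\to0$ and
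then $t\to0$, the ratio $2r^2/D^2$ tends to $c^{-p}=1-1/\kappa$. Fix $t,\theta>0$
for which \eqref{eq:ratio} holds.

By Jung's theorem, a finite subset of Hilbert space with diameter $\Delta$ lies
within $\Delta/\sqrt2$ of a point of its convex hull. Apply this to a fine finite
net of the image of the $i$th covering set. We get a function $u_i$ with
$|u_i|\le1$ and $\nrm{\psi_x-u_i}^2\le1-e^{-t}+\theta$ for every $x$ in that set.

Draw $m'=\lceil16\theta^{-2}\log M\rceil$ independent copies $a_j$ of $a$. In
$\mathbb C^{m'}=\R^{2m'}$, put
\[
\Psi(x)=(\psi_x(a_j))_j/\sqrt{m'},\qquad\tilde u_i=(u_i(a_j))_j/\sqrt{m'}.
\]
Squared distances between such vectors are averages of independent variables in
$[0,4]$. By Hoeffding's inequality, each of the following fails with probability
at most $M^{-2}$:
\begin{itemize}
\item $\nrm{\Psi(x)-\tilde u_i}\le r$, for a fixed $x$ in the $i$th set;
\item $\nrm{\Psi(x)-\Psi(x')}>D$, for a fixed pair with $\nrm{x-x'}_p>c$.
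\end{itemize}
Let $g$ be $\Psi$ followed by the hash of Theorem~\ref{thm:bucket}. Conditionally
on $\Psi$, apply that theorem to the law of $\Psi(X)$ with $U=\{\tilde u_i\}$.
Using \eqref{eq:heavy}, the two probabilities in \eqref{eq:goal} are at most
$\eps'+M^{-2}$ and $\eps'+M^{-1}$.

Since $2m'=O(\log M)$ already, no further projection is needed. We enlarge the
constant $b$, pad with zeros, and replace $G$ by $\sqrt s$ times the identity,
which satisfies \eqref{eq:jl}. The evaluation time is then $O(d\log N)$. \qed

\section{Proof of Theorem \ref{thm:sample}(b)}

Let $n=\lfloor N^{\kappa-\eps}\rfloor$. We use only that the classifier equals $1$
on at most $n$ buckets, so the proof covers smaller samples too. Choose
$\sigma\in(0,1)$ with $1/\kappa<\sigma^2<1/(\kappa-\eps)$. Then choose $t>0$ so
small that
\begin{equation}\label{eq:beta}
\beta:=\frac{1-\sigma^2}{1+\sigma^2t}\quad\text{satisfies}\quad(\kappa-\eps)(1-\beta)<1.
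\end{equation}

\subsubsection*{The instance}
Draw $u_1,\dots,u_N$ independently from the uniform measure $\gamma$ on
$\{\pm1\}^d$, and draw independent uniform signs $\xi_i$. Let $P_i$ be the law of
a $\sigma$-copy of $u_i$, and let $\mu_i$ be the empirical measure of $n$
independent draws from $P_i$. Put $\mu=\frac1N\sum_i\mu_i$, and give cluster $i$
the label $(1+\xi_i)/2$.

Fix a small $\theta>0$. If $d\ge C\log N$, Hoeffding's inequality and a union
bound show that with probability $1-o(1)$, for all drawn points $x,x'$ of a cluster
$i$ and $x''$ of another cluster,
\[
\ip{x,u_i}\ge(\sigma-\theta)d,\qquad\ip{x,x'}\ge(\sigma^2-\theta)d,\qquad
\ip{x,x''}\le\theta d.
\]
These inequalities give $\nrm{x-\sigma u_i}^2\le(1-\sigma^2+2\theta)d$ and
\[
\nrm{x-x'}_p^p\le2^{p-1}(1-\sigma^2+\theta)d,\qquad
\nrm{x-x''}_p^p\ge2^{p-1}(1-\theta)d.
\]
Now $1-\sigma^2<1-1/\kappa$, and the latter equals $2/c^2$ for $\cB(N,c)$ and
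$c^{-p}$ for $\cC_p(N,c)$. So for small $\theta$ a deterministic rescaling, which
we absorb into the hash, puts the instance in $\mathcal P$. Also
$\P(Y=1)\ge1/2-\eps/4$ with probability $1-o(1)$.

\subsubsection*{The advantage of a fixed hash function}
The classifier $\ind_F$ has risk $\P(Y=1)-\frac1N\sum_i\xi_i\mu_i(F)$. For a fixed
$g$, define
\[
\Delta(g)=\sup_F\frac1N\sum_i\xi_i\mu_i(F),
\]
where $F$ ranges over unions of at most $n$ buckets. We show that
$\E\Delta(g)=o(1)$, uniformly in $g$.

Since $P_i(A)=T_\sigma\ind_A(u_i)$, inequality \eqref{eq:hyper} gives
$\E P_i(A)^{1+t}\le\gamma(A)^{1+t\beta}$. Put $H=\log N$, and call $(i,A)$
\emph{regular} if $P_i(A)\le H\gamma(A)^\beta$. For each $i$,
\[
\E\sum_{A:\,(i,A)\text{ irregular}}\mu_i(A)
\le\sum_A\frac{\E P_i(A)^{1+t}}{(H\gamma(A)^\beta)^t}\le H^{-t}.
\]
Let $S_A=\frac1N\sum_i\xi_i\mu_i(A)\ind\{(i,A)\text{ regular}\}$ and
$v_A=\max\{\gamma(A),1/n\}$. The signs are independent, and
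$\E[\mu_i(A)^2\mid u_i]\le P_i(A)^2+P_i(A)/n$. Therefore
\[
\E S_A^2\le\frac1N\Big(H\gamma(A)^{1+\beta}+\frac{\gamma(A)}n\Big)
\le\frac{2H}N\gamma(A)v_A^\beta.
\]
Over any $n$ buckets the $v_A$ sum to at most $2$. By Cauchy--Schwarz, the $S_A$
over these buckets sum to at most $(2\sum_AS_A^2/v_A)^{1/2}$, where the last sum
runs over all buckets. Hence
\[
\E\Delta(g)\le H^{-t}+2\sqrt{Hn^{1-\beta}/N},
\]
which is $o(1)$ by \eqref{eq:beta}.

\subsubsection*{Lists of hash functions}
The $N$ labeled clusters are independent, and replacing one changes $\Delta(g)$ by
at most $2/N$. For large $N$ we have $\E\Delta(g)\le\eps/4$, so McDiarmid's
inequality gives
\[
\P(\Delta(g)>\eps/2)\le\exp(-\eps^2N/32).
\]
Fix a list of at most $\exp(\eps^2N/64)$ functions. With probability $1-o(1)$, the
instance lies in $\mathcal P$ and every vote based on a function in the list has
risk at least $1/2-3\eps/4$. For a random list, Fubini's theorem gives one instance
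in $\mathcal P$ for which this holds with probability $1-o(1)$ over the list. \qed

\section{Proof of Theorem \ref{thm:rate}}

\subsubsection*{Upper bounds}

\begin{lemma}\label{lem:risk}
Let $\cD\in\cH(k,\alpha,L)$. Let $g$ be an oblivious hash under which points more
than $D$ apart collide with probability at most $n^{-3}$. If some weight satisfies
$\E|\pi|\cdot\E[1/\pi(g(X))]\le M$, where $M\ge1$, then
\[
\E R(f_g)-R^*\le2LD^\alpha+4\sqrt{M/n}.
\]
\end{lemma}

\begin{proof}
Writing $\sqrt{\mu(A)}=\sqrt{\pi(A)}\sqrt{\mu(A)/\pi(A)}$ and applying
Cauchy--Schwarz gives $\E\sum_A\sqrt{\mu(A)}\le\sqrt M$. Let $F_A$ be the
$\mu\otimes\mu$-measure of the pairs in $A^2$ that are more than $D$ apart. Then
$F_A\le\mu(A)^2$ and $\E\sum_AF_A\le n^{-3}$. By H\"older's inequality,
\[
\P(\nrm{X-X'}>D)=\E\sum_A\frac{F_A}{\mu(A)}
\le\E\sum_AF_A^{1/3}\big(\sqrt{\mu(A)}\big)^{2/3}\le\frac{M^{1/3}}n\le\sqrt{M/n}.
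\]
Let $\bar\eta(x)$ be the $\mu$-average of $\eta$ over $g[x]$. Then
\[
\E|\bar\eta(X)-\eta(X)|\le\E|\eta(X')-\eta(X)|\le LD^\alpha+\sqrt{M/n}.
\]
Let $\hat\eta(x)$ be the average sample label in $g[x]$, or $0$ if there is none.
A bucket $A$ holds $n_A\sim\mathrm{Bin}(n,\mu(A))$ sample points. On it, given $g$,
\[
\E|\hat\eta-\bar\eta|\le\E(1+n_A)^{-1/2}\le(n\mu(A))^{-1/2}.
\]
So $\E|\hat\eta(X)-\bar\eta(X)|\le\sqrt{M/n}$. The lemma follows from the plug-in
bound $\E R(f_g)-R^*\le2\E|\hat\eta(X)-\eta(X)|$ \citep[Theorem~2.2]{DGL96}.
\end{proof}

For part (a), concatenate $m=\lceil3\log_2n\rceil$ slab hashes of width
$D=(m^k/n)^{1/(2\alpha+k)}$. Far pairs collide with probability at most
$2^{-m}\le n^{-3}$. Put $r=D/m$ and cover the support by at most $Lr^{-k}$ balls
of radius $r$. Let $\pi$ be the sum, over their centers, of the products of the
weights of Lemma~\ref{lem:slab}. Then $\E|\pi|\le e^2Lr^{-k}$ and
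$\E[1/\pi(g(X))]\le e^4$. Lemma~\ref{lem:risk} applies with
$M=e^6Lr^{-k}=O(nD^{2\alpha})$ and gives excess risk $O(D^\alpha)$.

For part (b), take $g(x)=Q(Gx)$ with $b=\lceil\eps'\log_2n\rceil$ and
$\ell=\lceil6/\eps'\rceil$. The constant $\eps'$ is chosen so that $Q$ is evaluated
in time $O(n^\eps)$. Put
\[
m=b\ell,\qquad D=(m^{k/2}/n)^{1/(2\alpha+k)},\qquad s=4m/D^2,\qquad r=(12s)^{-1/2},
\]
and let $G$ have independent $N(0,s/m)$ entries. By Lemma~\ref{lem:ball}(i), a
pair whose difference $v$ has $\nrm v>D$ collides with probability at most
\[
\E e^{-\nrm{Gv}^2/8}=\Big(1+\frac{s\nrm v^2}{4m}\Big)^{-m/2}\le2^{-m/2}\le n^{-3}.
\]
Cover the support by at most $Lr^{-k}$ balls of radius $r$. Let $\pi$ be the sum of
the weights of Lemma~\ref{lem:ball}(ii), with $\lambda=2$, at the projected
centers. Then $\E|\pi|\le4^\ell Lr^{-k}$. For $x$ within $r$ of a center $u$, the
case $t=1$ gives
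\[
\E[1/\pi(g(x))]\le4^\ell\,\E e^{3\nrm{G(x-u)}^2}
\le4^\ell\Big(1-\frac1{2m}\Big)^{-m/2}\le2\cdot4^\ell.
\]
Since $\ell$ is constant, Lemma~\ref{lem:risk} applies with
$M=O(m^{k/2}D^{-k})=O(nD^{2\alpha})$. The excess risk is again $O(D^\alpha)$.

\subsubsection*{Lower bound}

The instance consists of $N$ randomly placed $k$-dimensional spheres. The idea is
that a hash fine enough to tell them apart must also cut each of them into about
$(\log N)^{k/2}$ pieces. For a large constant $C_1$ and a small constant $c_1$, put
\[
N=\Big\lceil C_1\big(n/(\log n)^{k/2}\big)^{k/(2\alpha+k)}\Big\rceil,\qquad
D=c_1N^{-1/k},\qquad\theta=D^\alpha.
\]
Let $G_1,\dots,G_N$ be independent $d\times(k+1)$ standard Gaussian matrices, and
let $\xi_i$ be independent uniform signs. Let $\mu_i$ be the law of
$DG_iv/\sqrt d$, with $v$ uniform on the unit sphere of $\R^{k+1}$. Put
$\mu=\frac1N\sum_i\mu_i$, and let $\eta=(1+\theta\xi_i)/2$ on the $i$th cluster.

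Let $E$ be the event that all singular values of all the matrices
$[G_i,G_j]/\sqrt d$, $i\ne j$, lie in $[3/4,2]$. For one pair this fails with
probability $e^{-\Omega(d)}$ once $d$ is large in terms of $k$. So $\P(E)\ge1/2$
for $d\ge C\log n$. On $E$, distinct clusters are more than $D$ apart, so $\eta$ is
$\alpha$-H\"older with constant $1$. The support lies in one ball of radius $2D$.
For $r<2D$ it is covered by $O_k(N(D/r)^k)$ balls of radius $r$, which is at most
$r^{-k}$ for small $c_1$. Thus on $E$ the instance belongs to $\cH(k,\alpha,L)$.

Fix $g$ and put $S_A=\frac1N\sum_i\xi_i\mu_i(A)$. On $E$, the expected excess risk
over the sample is
\[
\theta\Big(\frac{\#\{i:\xi_i=1\}}N-\sum_AS_A\,p_A\Big),
\]
where $p_A$ is the probability that bucket $A$ votes $1$. Let $p_A^0$ be the same
probability when the labels are fair coins. It does not depend on the signs, so
$S_Ap_A^0$ averages to zero over them. The mean label in $A$ is within $\theta/2$
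of $1/2$. So for each example, the outcome (outside $A$, label $0$ in $A$, or label
$1$ in $A$) has Kullback--Leibler divergence at most $\mu(A)\theta^2$ from the fair
case. Pinsker's inequality gives $|p_A-p_A^0|\le\theta\sqrt{n\mu(A)}$. The event
$E$ is independent of the signs, and so the average excess risk given $E$ is at
least
\begin{equation}\label{eq:excess}
\theta\Big(\frac12-2\,\E\sum_A|S_A|\min\big\{1,\theta\sqrt{n\mu(A)}\big\}\Big),
\end{equation}
where the expectation is no longer conditioned on $E$.

Absorb the factor $D/\sqrt d$ into $g$, and let $\gamma$ be the standard Gaussian
measure. We have $\E S_A^2=\E\mu_1(A)^2/N\le\gamma(A)/N$. Fewer than $\sqrt N$
buckets have $\gamma(A)>N^{-1/2}$. By Cauchy--Schwarz they contribute at most
$N^{-1/4}$ to the expectation in \eqref{eq:excess}.

Now let $\gamma(A)\le N^{-1/2}$. For unit vectors $v,v'$ with
$\sigma=|\ip{v,v'}|>0$, one of $\pm G_1v'$ is a $\sigma$-copy of $G_1v$. H\"older's
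inequality and \eqref{eq:hyper} with $t=1/\sigma$ give
\[
\P(G_1v\in A,\ G_1v'\in A)\le\gamma(A)^{2/(1+\sigma)}\le\gamma(A)N^{-(1-\sigma)/4}.
\]
For independent uniform $v,v'$, the density of $\sigma$ is proportional to
$(1-\sigma^2)^{k/2-1}$. Integrating, we get
$\E\mu_1(A)^2\le C_k\gamma(A)(\log N)^{-k/2}$. By Cauchy--Schwarz, these buckets
contribute at most
\[
\theta\sqrt n\,\Big(\sum_{A:\,\gamma(A)\le N^{-1/2}}\E S_A^2\Big)^{1/2}
\le\Big(\frac{C_k\theta^2n}{N(\log N)^{k/2}}\Big)^{1/2}.
\]
This is at most $1/16$ when $C_1$ is large. So for large $n$, \eqref{eq:excess} is
at least $\theta/4$ for every $g$. Averaging over an oblivious hash yields one
instance with expected excess risk at least
$\theta/4=\Omega\big(((\log n)^{k/2}/n)^{\lambda_0}\big)$. \qed

\appendix

\section{Proof of Lemma \ref{lem:slab}}

Points at distance at least $w$ collide with probability at most
$\int_{-1}^1(1-|t|)\phi(t)\,dt\le\phi(0)<1/2$. Define
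\[
\pi_u(i)=\exp\Big(-\frac wr\,\dist\big(\ip{a,u}/w+\beta,\ [i,i+1]\big)\Big),\qquad i\in\Z.
\]
Averaging over $\beta$ gives
$\E|\pi_u|=\int_\R e^{-(w/r)\dist(t,[0,1])}\,dt=1+2r/w$.

Let $\zeta=\ip{a,x-u}$. If $h(x)=h(u)$, then $\pi_u(h(x))=1$. Given $a$, the other
case has probability at most $|\zeta|/w$, and in that case
$1/\pi_u(h(x))\le e^{|\zeta|/r}$. With $\zeta_0$ standard normal, we get
\[
\E[1/\pi_u(h(x))]\le1+\frac rw\,\E\big[|\zeta_0|e^{|\zeta_0|}\big].
\]
The last expectation equals $2\sqrt e\,(\P(\zeta_0\le1)+\phi(1))<4$. \qed

\section{Proof of Lemma \ref{lem:ball}}

\paragraph{The lattice.}
We use the classical construction from a random congruence. By a volume
comparison, a ball of radius at most $2\sqrt b$ contains $2^{O(b)}$ integer points,
and they can be listed coordinate by coordinate in time $2^{O(b)}$. Let $n_b$ be
the number of integer points of norm at most $2\sqrt b$. Take a prime
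$P\in(2n_b,4n_b)$ and a uniform $a\in(\Z/P\Z)^b$. With probability at least $1/2$,
none of these points except $0$ satisfies $\ip{a,v}\equiv0\pmod P$, and this can be
checked in time $2^{O(b)}$. For such an $a$, put
\[
\Lambda=b^{-1/2}\{v\in\Z^b:\ip{a,v}\equiv0\pmod P\}.
\]
Its minimum distance exceeds $2$. A ball of radius $\sqrt b$ has volume at least
$1$, so $\omega\ge1/P$. Evaluating $q$ takes $1/\omega=2^{O(b)}$ trials on average,
and each trial lists the integer points in one ball of radius $\sqrt b$.

\paragraph{Part (i).}
Consider one block, and let $V_R$ be the volume of the ball of radius $R$. The
density of $R^2/2$ at $t$ is
\begin{equation}\label{eq:gamma}
\frac{t^{b/2}e^{-t}}{\Gamma(b/2+1)}=(2\pi)^{-b/2}\,V_{\sqrt{2t}}\,e^{-t}.
\end{equation}
For fixed $z$, the index $j$ is geometric with parameter $\omega$ and independent
of $(R,y)$. Given $R$, the error $\zeta=y-z$ is uniform in the ball of radius $R$.
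By \eqref{eq:gamma}, its density is
\[
(2\pi)^{-b/2}\int_{\nrm\zeta^2/2}^\infty e^{-t}\,dt=\phi(\zeta).
\]
The blocks are independent, so $W(z)\sim N(z,I)$. A collision forces
$W(z)=W(z')$. Under any coupling, this has probability at most
\[
\int\min\{\phi(y-z),\phi(y-z')\}\,dy
\le\int\sqrt{\phi(y-z)\phi(y-z')}\,dy=e^{-\nrm{z-z'}^2/8}.
\]

\paragraph{Part (ii).}
It suffices to treat one block and then take products. Define
\[
\pi_u(j,y)=(1-\omega)^{(j-1)/2}\exp\Big(-\frac\lambda2\big(\nrm{y-u}^2-R^2\big)_+\Big).
\]
Both estimates use the identity
\begin{equation}\label{eq:geom}
\sum_{j\ge1}\omega(1-\omega)^{(j-1)/2}=1+\sqrt{1-\omega}\le2.
\end{equation}
Given $R$, the random set $R(\Lambda+v_j)$ has intensity $\omega/V_R$. By
\eqref{eq:gamma} and \eqref{eq:geom},
\[
\E|\pi_u|\le2(2\pi)^{-b/2}\int_{\R^b}\int_0^\infty
e^{-t-\lambda(\nrm v^2/2-t)_+}\,dt\,dv.
\]
The inner integral is at most $e^{-\nrm v^2/2}\big(1+\frac1{\lambda-1}\big)$. This
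gives $\E|\pi_u|\le2\lambda/(\lambda-1)$.

If $q(z)=(j,z+\zeta)$, then $\nrm\zeta\le R$, and so
\[
\nrm{z+\zeta-u}^2-R^2\le\nrm{z-u}^2+2\ip{z-u,\zeta}.
\]
For $t\le1$, \eqref{eq:geom} gives $\E(1-\omega)^{-t(j-1)/2}\le2$. Since $\zeta$ is
standard Gaussian and independent of $j$,
\[
\E\,\pi_u(q(z))^{-t}
\le2\Big(1+\E e^{t\lambda(\nrm{z-u}^2/2+\ip{z-u,\zeta})}\Big)
\le4e^{t\lambda(1+t\lambda)\nrm{z-u}^2/2}.
\]
This completes the proof. \qed

\end{document}
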